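# A sharp demiclosedness principle for 2-generalized hybrid mappings with fixed points in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $T$ be an $(\alpha_1,\alpha_2,\beta_1,\beta_2)$-generalized hybrid self-mapping of a closed convex set in a real Hilbert space, and assume that $T$ has a fixed point. It is known that $I-T$ need not be demiclosed, and iterative methods for this class therefore use $T^2$ or Cesàro means. We determine exactly the quadruples for which demiclosedness can fail. They form two plane regions and a half-line in $\mathbb R^4$, and all of them satisfy $\alpha_2=\beta_2$. Outside this set, the general iterative method of Wangkeeree and Boonkong converges strongly, under their hypotheses, with a mean of length two, that is, with one evaluation of $T$ per step. It also tolerates small errors. For every quadruple in the set, an example in dimension at most two shows that both improvements fail. For one such quadruple, no deterministic algorithm using inexact values of $T$ converges to a fixed point for all mappings in the class.

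**Keywords:** 2-generalized hybrid mapping; demiclosedness principle; Cesàro mean; maximal monotone operator; hierarchical variational inequality

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $F(T)$ is the fixed point set of $T:C\to C$. We say that $I-T$ is *demiclosed* if $u_n\in C$, $u_n\rightharpoonup u$ and $u_n-Tu_n\to0$ imply $Tu=u$. By Browder's principle [1], this holds when $T$ is nonexpansive. It also holds for the generalized hybrid mappings introduced in 2010 by Kocourek *et al.* [2].

In 2011, Maruyama *et al.* [3] called $T$ *2-generalized hybrid* if, for some real $\alpha_1,\alpha_2,\beta_1,\beta_2$,

$$\sum_{i=0}^2a_i\|T^ix-Ty\|^2\le\sum_{i=0}^2b_i\|T^ix-y\|^2\quad\text{for all }x,y\in C,\tag{1.1}$$

where

$$(a_0,a_1,a_2)=(1-\alpha_1-\alpha_2,\alpha_2,\alpha_1),\qquad(b_0,b_1,b_2)=(1-\beta_1-\beta_2,\beta_2,\beta_1).$$

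We identify these triples with the polynomials $a(z)=\sum a_iz^i$ and $b(z)=\sum b_iz^i$, so that $a(1)=b(1)=1$, and say that $T$ is *of type $(a,b)$*. Generalized hybrid mappings are the case $a_2=b_2=0$. Taking $x=p\in F(T)$ in (1.1) gives $\|Ty-p\|\le\|y-p\|$. Thus $T$ is quasi-nonexpansive if it has a fixed point.

Demiclosedness is lost in this class. The basic example, which goes back to Hojo *et al.* [4], is $Tx=0$ for $\|x\|\le1$ and $Tx=x/\|x\|$ for $\|x\|>1$. It has type $a=b=z^2$. In [4], strong convergence was obtained by inserting Cesàro means into Halpern's iteration.

In 2013, Wangkeeree and Boonkong [5] combined these means with a method of Lin and Takahashi [6]. Their setting is as follows.

- **(H1)** $A:C\to H$ is $\nu$-inverse strongly monotone with $\nu>0$. The operators $B$ and $G$ are maximal monotone, with domains in $C$ and resolvents $J^B_\lambda$ and $J^G_r$. The set $\Omega=F(T)\cap(A+B)^{-1}0\cap G^{-1}0$ is nonempty.
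- **(H2)** $g:H\to H$ is an $\ell$-contraction, $V:H\to H$ is Lipschitzian and $\bar\gamma$-strongly monotone, and $0<\gamma\ell<\bar\gamma$.
- **(H3)** $\theta_n\in(0,1)$, $\theta_n\to0$, $\sum\theta_n=\infty$, $0<\inf\lambda_n\le\sup\lambda_n<2\nu$ and $\inf r_n>0$.

**Theorem 1.1** [5] *Let $T$ be 2-generalized hybrid and assume* (H1)–(H3). *Let $x_1\in H$ and*

$$z_n=J^B_{\lambda_n}(I-\lambda_nA)J^G_{r_n}x_n,\qquad y_n=\frac1n\sum_{k=0}^{n-1}T^kz_n,\qquad x_{n+1}=\theta_n\gamma g(x_n)+(I-\theta_nV)y_n.\tag{1.2}$$

*Then $\{x_n\}$ converges strongly to the unique $p_0\in\Omega$ such that*

$$\langle(V-\gamma g)p_0,q-p_0\rangle\ge0\quad\text{for all }q\in\Omega.\tag{1.3}$$

Later work avoided long means in two ways. Alizadeh and Moradlou [7] added the hypothesis $\|T^2x-Tx\|\le\|Tx-x\|$. Kondo and Takahashi [8, 9] showed that a weak limit of $\{u_n\}$ is a fixed point if both $u_n-Tu_n\to0$ and $u_n-T^2u_n\to0$. From this they obtained Mann and Halpern iterations based on $x$, $Tx$ and $T^2x$; see also their survey [10]. Like (1.2), these iterations evaluate $T$ at the exact output of an earlier evaluation.

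In this paper we ask for which types Theorem 1.1 remains true with $y_n=\frac12(z_n+Tz_n)$, and for which types it survives small errors. Both questions have the same answer. Call $(a,b)$ *exceptional* if it belongs to $\mathcal E=\mathcal E_1\cup\mathcal E_2\cup\mathcal E_3$, where

$$\begin{aligned}
\mathcal E_1&:\quad a=b,\quad a_0\le\tfrac12\le a_2;\\
\mathcal E_2&:\quad a=b,\quad a_0>\tfrac12,\quad a_2\ge(1+\sqrt{a_0})^2;\\
\mathcal E_3&:\quad a=(c,\tfrac12,\tfrac12-c),\quad b=(-c,\tfrac12,\tfrac12+c)\quad\text{for some }c>0.
\end{aligned}$$

We prove that $I-T$ is demiclosed for every $T$ of type $(a,b)$ with a fixed point if and only if $(a,b)\notin\mathcal E$ (Theorem 3.1). In particular, either of the conditions $\alpha_2\ne\beta_2$ and $\alpha_1>\beta_1$ is sufficient. So, when $F(T)\neq\emptyset$, the hypothesis on $T^2$ in the principle of Kondo and Takahashi is redundant outside a set of codimension two. On that set a fixed point is given by a closed formula (Theorem 3.2). For 3-generalized hybrid mappings, by contrast, demiclosedness fails on an open set of types (Example 3.3). Section 4 answers the two questions about Theorem 1.1 and gives a lower bound for deterministic algorithms with inexact evaluations. Our proofs do not use Theorem 1.1.

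## 2 Preliminaries

Fix a type $(a,b)$, and put

$$d=a-b,\qquad\kappa=d'(1)=d_2-d_0.$$

A sequence $\{x_k\}_{k\ge0}$ in $H$ is *of type $(a,b)$* if

$$2M_{jk}:=\sum_{i=0}^2b_i\|x_{j+i}-x_k\|^2-\sum_{i=0}^2a_i\|x_{j+i}-x_{k+1}\|^2\ge0\quad\text{for all }j,k\ge0.\tag{2.1}$$

These are the 2-generalized hybrid sequences of Djafari Rouhani [11]. Orbits of a mapping of type $(a,b)$ are examples, and (2.1) is preserved by translation and scaling. The functions

$$\Delta_k(q)=\|x_k-q\|^2-\|x_{k+1}-q\|^2,\qquad\Psi_j(q)=\sum_{i=0}^2d_i\|x_{j+i}-q\|^2$$

are continuous and affine in $q$, and

$$2M_{jk}=\sum_{i=0}^2a_i\Delta_k(x_{j+i})-\Psi_j(x_k).\tag{2.2}$$

The first lemma is essentially the mean ergodic theorem of [3, 11].

**Lemma 2.1** *Let $\{x_k\}$ be a bounded sequence of type $(a,b)$. Its Cesàro means converge weakly to a point $p$, called its center. The numbers $t_k=\|x_k-p\|^2$ satisfy*

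$$t_{k+1}\le t_k,\qquad d_2(t_{k+2}-t_{k+1})\le d_0(t_{k+1}-t_k).\tag{2.3}$$

*If $\{x_k\}$ is an orbit of a mapping $T:C\to C$ of type $(a,b)$, then $p\in F(T)$.*

*Proof* Let $p$ be a weak cluster point of the means. Since $d(1)=0$, the partial sums of $\Psi_j(q)$ over $j$ are bounded for each $q$. So are those of $\Delta_k(q)$ over $k$. Averaging (2.2) over $j$ therefore gives $\Delta_k(p)\ge0$, and averaging over $k$ gives $\Psi_j(p)\le0$. This is (2.3).

If $p'$ is another cluster point, then $\|x_k-p\|$ and $\|x_k-p'\|$ converge, and hence so does $\langle x_k,p-p'\rangle$. Its limit equals both $\langle p,p-p'\rangle$ and $\langle p',p-p'\rangle$, so $p=p'$.

For an orbit, average (1.1) with $x=x_j$ and $y=p$ over $j$. This gives $\|p-Tp\|^2\le0$. □

The next two lemmas hold in real or complex Hilbert spaces. The first is the classical Tauberian theorem, with Karamata's proof.

**Lemma 2.2** *If $\{y_k\}$ is bounded and $\varepsilon\sum_{k\ge0}e^{-\varepsilon k}y_k\to0$ in norm as $\varepsilon\downarrow0$, then $\frac1n\sum_{k<n}y_k\to0$ in norm.*

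*Proof* Let $\phi$ be a linear combination of the functions $e^{-mt}$, $m=1,2,\dots$. Then $\frac1n\sum_k\phi(k/n)y_k\to0$ and

$$\frac1n\sum_k|\phi(k/n)-1_{[0,1)}(k/n)|\to\|\phi-1_{[0,1)}\|_{L^1(0,\infty)}.$$

Such functions $\phi$ are dense in $L^1(0,\infty)$, and the claim follows. □

Call a bounded sequence $y=\{y_k\}$ *negligible* if the seminorm

$$|y|_*=\limsup_{n\to\infty}\Big(\frac1n\sum_{k<n}\|y_k\|^2\Big)^{1/2}$$

vanishes. Let $S$ be the shift. For a polynomial $q(z)=\sum q_iz^i$ we write $q(S)y_k=\sum q_iy_{k+i}$.

**Lemma 2.3** *Let $y$ be bounded.*

(i) *If $|\zeta|\ne1$ and $(S-\zeta)y$ is negligible, then $y$ is negligible.*

(ii) *If $(S+1)^2y$ is negligible, then $(S+1)y$ is negligible.*

*Proof* Since $|Sy|_*=|y|_*$, we have $|(S-\zeta)y|_*\ge\big|1-|\zeta|\big|\,|y|_*$. This proves (i). For (ii), put $m=(S+1)y$ and note that

$$\sum_{k<n}\|m_k\|^2=\sum_{k<n}\langle m_k+m_{k+1},y_{k+1}\rangle+O(1).\qquad\square$$

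**Lemma 2.4** [12] *Let $s_n\ge0$, $\theta_n\in(0,1)$, $\sum\theta_n=\infty$ and $s_{n+1}\le(1-\theta_n)s_n+\theta_n\zeta_n$. Suppose that $\limsup_k\zeta_{n_k}\le0$ for every subsequence with $\liminf_k(s_{n_k+1}-s_{n_k})\ge0$. Then $s_n\to0$.*

The last lemma is the main technical step of the paper.

**Lemma 2.5** *Let $\kappa<0$, and let $\{x_k\}$ be a sequence of unit vectors of type $(a,b)$ with center $0$. Suppose that $x_0=x_1$ or that $a_1=b_1=\frac12$. Then $a_1=b_1=\frac12$. Moreover, with $\sigma=a_2+b_2$, there is $w\in H$ such that $\|w\|\le1$ and*

$$\langle(1-\sigma)x_i+\sigma x_{i+1},w\rangle=(-1)^i(1-2\sigma)\quad\text{for all }i\ge0.\tag{2.4}$$

*Proof* We work in the complexification of $H$, with the inner product linear in its first variable. Put

$$h(z)=a(z)-zb(z),\qquad N_{jk}=\langle b(S)x_j,x_k\rangle.$$

Since $\|x_k\|=1$,

$$\begin{aligned}M_{jk}&=\langle a(S)x_j,x_{k+1}\rangle-\langle b(S)x_j,x_k\rangle\\&=\langle h(S)x_j,x_{k+1}\rangle+N_{j+1,k+1}-N_{jk}.\end{aligned}\tag{2.5}$$

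Call a root $\omega$ of $h$ *regular* if it is simple, $|\omega|=1$, and $\frac1n\sum_{k<n}\bar\omega^kx_k\rightharpoonup0$. The root $1$ is regular, because $h'(1)=\kappa-1<0$ and the center is $0$. Note also that $a_1=b_1=\frac12$ is equivalent to $a(-1)=b(-1)=0$.

(a) *We first prove that*

$$\sum_{j,k<n}M_{jk}=o(n).\tag{2.6}$$

Let $\omega$ be regular and put $X_\varepsilon=\varepsilon\sum_{j\ge0}e^{-\varepsilon j}\bar\omega^jx_j$. As $\varepsilon\downarrow0$, these vectors are bounded. They tend weakly to $0$, since Cesàro convergence implies Abel convergence. For a polynomial $q$ of degree at most two,

$$\varepsilon\sum_{j\ge0}e^{-\varepsilon j}\bar\omega^jq(S)x_j=q(\omega e^\varepsilon)X_\varepsilon+\varepsilon r_\varepsilon,$$

where $r_\varepsilon$ stays bounded in the span of $x_0$ and $x_1$. For fixed $\tau>0$, the first line of (2.5) therefore gives

$$\tau\varepsilon^2\sum_{j,k\ge0}e^{-\varepsilon j-\tau\varepsilon k}\omega^{k-j}M_{jk}=\big(\bar\omega e^{\tau\varepsilon}a(\omega e^\varepsilon)-b(\omega e^\varepsilon)\big)\langle X_\varepsilon,X_{\tau\varepsilon}\rangle+o(\varepsilon).$$

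Here the cross terms are $o(\varepsilon)$ by weak convergence. Dividing by $\varepsilon$ and using $a(\omega)=\omega b(\omega)$, we obtain

$$\tau\varepsilon\sum_{j,k\ge0}e^{-\varepsilon j-\tau\varepsilon k}\omega^{k-j}M_{jk}=\big(h'(\omega)+(1+\tau)b(\omega)\big)\langle X_\varepsilon,X_{\tau\varepsilon}\rangle+o(1).\tag{2.7}$$

For $\omega=1$ the factor in parentheses is $\kappa+\tau$. We make it vanish by choosing $\tau=-\kappa>0$, in the manner of the kernel method for walks in a quadrant [13]. Thus

$$\varepsilon\sum_{j,k\ge0}e^{-\varepsilon j-|\kappa|\varepsilon k}M_{jk}\to0.\tag{2.8}$$

Since $M_{jk}\ge0$, taking $\varepsilon=1/n$ proves (2.6).

(b) *Let $\omega$ be regular and $h_\omega(z)=h(z)/(z-\omega)$. We prove that $y=h_\omega(S)x$ is negligible.*

Replacing $\varepsilon$ by $\varepsilon\min\{1,\tau/|\kappa|\}$ in (2.8), we see that the left side of (2.7) tends to $0$ for every $\tau>0$. Since $h'(\omega)\ne0$, it follows that $\langle X_\varepsilon,X_{\tau\varepsilon}\rangle\to0$ for all $\tau>0$ with at most one exception. Also,

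$$\limsup_{\varepsilon\downarrow0}\|X_\varepsilon-X_{\tau\varepsilon}\|\le\int_0^\infty|e^{-t}-\tau e^{-\tau t}|\,dt,$$

and the integral tends to $0$ as $\tau\to1$. Hence $\|X_\varepsilon\|\to0$. By Lemma 2.2,

$$\Big\|\sum_{k<n}\bar\omega^kx_k\Big\|=o(n).\tag{2.9}$$

Fix $i\in\{0,1,2\}$. Since $h(S)x_j=y_{j+1}-\omega y_j$, the second line of (2.5) telescopes to

$$\begin{aligned}\sum_{0\le j\le k<n}\omega^{k-j}M_{j,k+i}={}&\sum_{k=1}^n\langle y_k,x_{k+i}\rangle-\sum_{k=1}^n\omega^k\langle y_0,x_{k+i}\rangle\\&+\sum_{j=1}^n\omega^{n-j}N_{j,n+i}-\sum_{k=0}^{n-1}\omega^kN_{0,k+i}.\end{aligned}$$

The left side is $o(n)$ by (2.6), and the last three sums are $o(n)$ by (2.9). So $\sum_{k=1}^n\langle y_k,x_{k+i}\rangle=o(n)$. As $y_k$ is a fixed linear combination of $x_k,x_{k+1},x_{k+2}$, the claim follows.

The complex polynomials $q$ for which $q(S)x$ is negligible form an ideal. It contains $h/(z-1)\ne0$, and it does not contain $1$ because $\|x_k\|=1$. Its monic generator $f$ is thus a nonconstant divisor of $h$. By Lemma 2.3(i) and the claim just proved,

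$$\text{every root of }f\text{ has modulus one and is a nonregular root of }h.\tag{2.10}$$

(c) *Suppose, for a contradiction, that $a(-1)$ and $b(-1)$ are not both zero.* Then $x_0=x_1$ by hypothesis.

Let $\omega\ne1$ be a root of $h$ with $|\omega|=1$. If $b(\omega)=0$, then $a(\omega)=d(\omega)=0$. The real polynomial $d\ne0$ has degree at most two and vanishes at $1$, so its roots are real. This would force $\omega=-1$, contrary to our supposition. Thus $b(\omega)\ne0$.

Let $u$ be a weak cluster point of $\frac1n\sum_{j<n}\bar\omega^jx_j$. By (2.6), $\frac1n\sum_{j<n}\bar\omega^jM_{jk}\to0$ for each $k$. Hence $a(\omega)\langle u,x_{k+1}\rangle=b(\omega)\langle u,x_k\rangle$, that is,

$$\omega\langle u,x_{k+1}\rangle=\langle u,x_k\rangle\quad\text{for all }k\ge0.$$

Since $x_0=x_1$ and $\omega\ne1$, all these inner products vanish. As $u$ lies in the closed span of the $x_k$, we get $u=0$.

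Consequently every simple root of $h$ of modulus one is regular. By (2.10), $h$ has a multiple root of modulus one. Now $h$ is real, has degree at most three, and has the simple root $1$. Therefore

$$h(z)=b_2(1-z)(1+z)^2,\qquad b(-1)\ne0,\qquad\frac1n\sum_{k<n}(-1)^kx_k\rightharpoonup0.\tag{2.11}$$

(d) *We show that* (2.11) *is impossible.*

We have $b_2>0$ because $h'(1)<0$. By (2.10), $f$ divides $(z+1)^2$, so $m_k=x_k+x_{k+1}$ is negligible by Lemma 2.3(ii). Put

$$\delta_k=m_{k+1}-m_k=x_{k+2}-x_k,\qquad U_{jk}=N_{jk}-b_2\langle m_j,x_{k+1}\rangle-b_2\langle m_{j+1},x_k\rangle.$$

Since $h(S)x_j=b_2(m_j-m_{j+2})$, formula (2.5) becomes

$$M_{jk}=b_2\langle m_{j+1},\delta_k\rangle+U_{j+1,k+1}-U_{jk}.\tag{2.12}$$

Take $k=j+1$ and sum over $j$. Since $M_{jk}\ge0$, $U$ is bounded, and

$$2\langle m_{j+1},\delta_{j+1}\rangle=\|m_{j+2}\|^2-\|m_{j+1}\|^2-\|\delta_{j+1}\|^2,$$

we obtain $\sum_j\|\delta_j\|^2<\infty$.

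As $m$ is negligible, there are integers $J_l\to\infty$ with $m_{J_l+i}\to0$ for each $i\ge0$. The vector $b(S)x_j-b(-1)x_j$ is a fixed linear combination of $m_j$ and $m_{j+1}$. Hence

$$U_{J_l+i,J_l+i'}\to(-1)^{i+i'}b(-1)\quad\text{for all }i,i'\ge0.\tag{2.13}$$

Put $W_{jk}=b_2\langle m_{j+1},m_k\rangle+U_{jk}+U_{k,j+1}$. By (2.12),

$$M_{jk}+M_{k,j+1}=W_{j+1,k+1}-W_{jk},$$

and (2.13) gives $W_{J_l,J_l+n}\to0$ for each $n\ge0$. Therefore

$$0\le\mu_n:=\sum_{j\ge0}M_{j,j+n}\le-W_{0n}.$$

Both $W_{0n}$ and $U_{0n}$ are fixed finite linear combinations of terms $\langle x_i,x_{n+i'}\rangle$. Since the center is $0$, the nonnegative numbers $\mu_n$ have Cesàro limit $0$.

Now sum (2.12) over $j<J_l$, first with $k=j+n$ and then with $k=j+n+1$. Subtracting, summing by parts and letting $l\to\infty$, we get

$$\mu_n-\mu_{n+1}=b_2\Big(\langle m_0,\delta_n\rangle+\sum_{j\ge0}\langle\delta_j,\delta_{j+n}\rangle\Big)+2(-1)^nb(-1)+U_{0,n+1}-U_{0n}.$$

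The expression in large parentheses tends to $0$, because $\sum\|\delta_j\|^2<\infty$. Multiply by $(-1)^n$ and take Cesàro limits. The left side contributes $0$, and so do the terms in $U$, by (2.11). Hence $b(-1)=0$, contradicting (2.11). We conclude that $a_1=b_1=\frac12$.

(e) *Finally, we prove* (2.4).

Now $h(z)=(1-z^2)(a_0+b_2z)$ has only real roots. By (2.10) and Lemma 2.3(ii), $m_k=x_k+x_{k+1}$ is again negligible. Put

$$u_j=a_0x_j+a_2x_{j+1},\qquad v_j=b_0x_j+b_2x_{j+1}.$$

Then $a(S)x_j=u_j+u_{j+1}$, $b(S)x_j=v_j+v_{j+1}$ and $u_j+v_j=(1-\sigma)x_j+\sigma x_{j+1}$. For $k>i$, (2.5) gives

$$\begin{aligned}\sum_{j=i}^{k-1}(-1)^{k-j}M_{jk}&=\langle(-1)^{k-i}u_i-u_k,x_{k+1}\rangle-\langle(-1)^{k-i}v_i-v_k,x_k\rangle\\&=1-2\sigma-(-1)^{k-i}\langle u_i+v_i,x_k\rangle+O(\|m_k\|).\end{aligned}$$

By (2.6), the nonnegative numbers $\|m_k\|+\sum_{j<k}M_{jk}$ have Cesàro limit $0$, so they tend to $0$ along a subsequence. Any weak cluster point $w$ of $(-1)^kx_k$ along that subsequence has $\|w\|\le1$ and satisfies (2.4). □

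## 3 Main results

We can now characterize the types that obey the demiclosedness principle. For a polynomial $q$ we write $q(T)x=\sum q_iT^ix$.

**Theorem 3.1** *For a type $(a,b)$, the following are equivalent. In* (ii)–(iv), *$H$ is an arbitrary real Hilbert space and $C$ an arbitrary nonempty closed convex subset.*

(i) *$(a,b)\notin\mathcal E$.*

(ii) *No bounded sequence of type $(a,b)$ satisfies $x_0=x_1\ne x_2$.*

(iii) *For every $\varepsilon>0$ there is $\delta=\delta(a,b,\varepsilon)>0$ such that, for every $T:C\to C$ of type $(a,b)$, $p\in F(T)$, $x\in C$ and $R\ge\|x-p\|$,*

$$\|x-Tx\|\le\delta R\quad\Longrightarrow\quad\|Tx-T^2x\|\le\varepsilon R.$$

(iv) *$I-T$ is demiclosed for every $T:C\to C$ of type $(a,b)$ with $F(T)\ne\emptyset$.*

*If $(a,b)\in\mathcal E$, then* (iv) *fails in $\mathbb R$ or $\mathbb R^2$. More precisely, there are $T:C\to C$ of type $(a,b)$ with $F(T)\neq\emptyset$, a point $x^*\in C\setminus F(T)$, a vector $e$ with $x^*+e\in C$, and $\chi\in\{0,1\}$ such that*

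$$T(x^*+te)=x^*-\chi te\quad\text{for }0<t\le1.\tag{3.1}$$

*Proof* We begin with (i)⇒(ii). Let $\{x_k\}$ be a bounded sequence of type $(a,b)$ with $x_0=x_1\ne x_2$. The inequalities $M_{00}\ge0$ and $M_{01}\ge0$ give

$$d_2\le0,\qquad a_2+b_2\ge1.\tag{3.2}$$

(a) *If $a\ne b$, then $(a,b)\in\mathcal E_3$.*

Put $s_j=\|x_j-x_0\|^2$ and $\phi_j=d_2s_{j+1}-d_0s_j$. Then $\phi_0=0$ and $\phi_j-\phi_{j+1}=2M_{j0}\ge0$. If $d_2<0$, then $\phi_1=d_2s_2<0$. If $d_2=0$, then $d_0\ne0$ and $\phi_2=-d_0s_2\ne0$. In both cases $\phi_j\le\phi_2<0$ for all $j\ge2$. Since

$$\sum_{j<n}\phi_j=\kappa\sum_{j<n}s_j+O(1),$$

we get $\kappa<0$.

Next, the nonincreasing sequence $\{t_k\}$ of Lemma 2.1 is constant. If $d_2=0$, this follows from (2.3) and $d_0=-\kappa>0$. If $d_2<0$, it follows from (2.3) by induction, starting from $t_0=t_1$. The constant is positive because $x_1\ne x_2$.

After translation and scaling, Lemma 2.5 applies and gives $a_1=b_1=\frac12$. For $i=0$, (2.4) reads $\langle x_0,w\rangle=1-2\sigma$, so $\sigma\le1$. By (3.2), $a_2+b_2=1$ and $a_2\le b_2$. As $a\ne b$, the type belongs to $\mathcal E_3$.

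(b) *If $a=b$, then $(a,b)\in\mathcal E_1\cup\mathcal E_2$.*

By (3.2), $a_2\ge\frac12$, so we may assume $a_0>\frac12$. Put $v_k=x_{k+1}-x_k$. Then

$$\Delta_k(q)=2\langle q-x_k,v_k\rangle-\|v_k\|^2.$$

By (2.2), the convex set $K=\{q:\Delta_k(q)\ge0\text{ for all }k\}$ contains all the points

$$p_k=a(S)x_k=x_{k+1}-a_0v_k+a_2v_{k+1}.$$

The inequality $\Delta_k(p_k)\ge0$ reads $2a_2\langle v_k,v_{k+1}\rangle\ge(2a_0-1)\|v_k\|^2$. Since $v_1\ne0$, induction gives

$$\langle v_k,v_{k+1}\rangle>0\quad\text{for all }k\ge1.\tag{3.3}$$

We construct points $q_k=x_{k+1}+\rho_kv_k\in K$ for $k\ge1$. Since $v_0=0$, we can take $q_1=a(S)x_0$ and $\rho_1=a_2-1$. Given $q_k\in K$, we have

$$0\le\Delta_{k+1}(q_k)=2\rho_k\langle v_k,v_{k+1}\rangle-\|v_{k+1}\|^2,$$

so $\rho_k>0$ by (3.3). Hence $K$ contains the convex combination

$$q_{k+1}=\frac{a_0q_k+\rho_kp_k}{a_0+\rho_k}=x_{k+2}+\rho_{k+1}v_{k+1},\qquad\rho_{k+1}=\frac{a_2\rho_k}{a_0+\rho_k}-1.$$

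Thus all $\rho_k$ are positive. We have $\rho_2<\rho_1$, and $\rho_{k+1}$ is an increasing function of $\rho_k$. So $\rho_k$ decreases to some $\rho\ge0$ with $(1+\rho)(a_0+\rho)=a_2\rho$. This forces $\rho>0$ and

$$a_2=1+a_0+\rho+\frac{a_0}\rho\ge(1+\sqrt{a_0})^2.$$

The type belongs to $\mathcal E_2$, and (i)⇒(ii) is proved.

(c) *We prove* (ii)⇒(iii)⇒(iv).

Suppose that (iii) fails for some $\varepsilon$. Normalizing the orbits as $(T^kx-p)/R$, we obtain sequences $\{x_k^{(n)}\}_k$ of type $(a,b)$ with

$$\|x^{(n)}_k\|\le1,\qquad\|x_0^{(n)}-x_1^{(n)}\|\le\frac1n,\qquad\|x_1^{(n)}-x_2^{(n)}\|>\varepsilon.$$

Along a subsequence, their Gram matrices converge entrywise. The limit is positive semidefinite, so it is the Gram matrix of a sequence $\{x_k\}$ in a real Hilbert space. This sequence is bounded, has type $(a,b)$, and satisfies $x_0=x_1\ne x_2$. Hence (ii) fails.

Now assume (iii). Let $F(T)\ne\emptyset$, $u_n\rightharpoonup u$ and $u_n-Tu_n\to0$. Since $\{u_n\}$ is bounded, (iii) gives $u_n-T^2u_n\to0$. We finish as in [8]. Taking $x=u_n$ and $y=u$ in (1.1) gives

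$$\|u-Tu\|^2=\lim_{n\to\infty}\big(\|u_n-Tu\|^2-\|u_n-u\|^2\big)\le0.$$

(d) *We construct the examples.* Since (3.1) contradicts demiclosedness, this also proves (iv)⇒(i).

When $a=b$, inequality (1.1) is equivalent to

$$\|a(T)x-Ty\|\le\|a(T)x-y\|\quad\text{for all }x,y\in C,\tag{3.4}$$

because $\|q-y\|^2-\|q-Ty\|^2$ is affine in $q$. Each of the following mappings fixes $0$.

*Types in $\mathcal E_1$.* Let $C=\mathbb R^2$ and

$$T(s,t)=\begin{cases}(s,-t),&t>0,\\(-|s|,t),&t\le0.\end{cases}$$

This is a reflection step of the kind studied by Motzkin and Schoenberg [14]. Every $q\in(-\infty,0]^2$ satisfies $\|q-Ty\|\le\|q-y\|$ for all $y$.

Along $x,Tx,T^2x$, each coordinate takes the values $(u,u,u)$ with $u\le0$, or else $(u,-u,-u)$ or $(u,u,-u)$ with $u>0$. The corresponding coordinate of $a(T)x$ is $u$, $(2a_0-1)u$ or $(1-2a_2)u$, respectively, and is nonpositive. So (3.4) holds. Property (3.1) holds with $x^*=(1,0)$, $e=(0,1)$ and $\chi=1$, and $Tx^*=-x^*$.

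*Types in $\mathcal E_2$.* We adapt the example of [4]. Let $r=\sqrt{a_0/a_2}\in(0,1)$, so that

$$a(r)/r=1-(\sqrt{a_2}-\sqrt{a_0})^2\le0.$$

Let $C=[0,1/r]$, and put $Tx=rx$ for $x\le1$ and $Tx=1$ for $x>1$. For $x\le1$ we have $a(T)x=a(r)x\le0$. For $x>1$ we have

$$a(T)x=a_0x+a_1+a_2r\le a(r)/r\le0.$$

Thus $a(T)x\le0\le Ty\le y$, and (3.4) holds. Property (3.1) holds with $x^*=1$, $e=1/r-1$ and $\chi=0$, and $Tx^*=r\ne x^*$.

*Types in $\mathcal E_3$.* Let $C=\mathbb R^2$ and

$$T(s,t)=\begin{cases}(|s|,-|t|),&st>0,\\(-s,-t),&st\le0.\end{cases}$$

Then $\|Tx\|=\|x\|$, $T^2x=-Tx$ and $x+Tx\in[0,\infty)\times(-\infty,0]$ for all $x$. It follows that $a(T)x=c(x+Tx)=-b(T)x$. The right side of (1.1) minus its left side equals

$$2\langle a(T)x,Ty\rangle-2\langle b(T)x,y\rangle=2c\langle x+Tx,y+Ty\rangle\ge0.$$

Property (3.1) holds with $x^*=(1,0)$, $e=(0,1)$ and $\chi=1$, and $Tx^*=-x^*$. □

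When demiclosedness fails, two exact evaluations of $T$ and the metric projection $P_C$ already produce a fixed point.

**Theorem 3.2** *Let $T:C\to C$ be of type $(a,b)$ with $F(T)\ne\emptyset$. If $(a,b)\in\mathcal E$, and in particular if $I-T$ is not demiclosed, then*

$$P_C\Big(\sum_{i=0}^2\frac{a_i+b_i}2T^ix\Big)\in F(T)\quad\text{for all }x\in C.$$

*Proof* If $a=b$, take $y=P_C(a(T)x)$ in (3.4). Uniqueness of the nearest point gives $Ty=y$.

Let $(a,b)\in\mathcal E_3$. The point in question is then $\frac12(Tx+T^2x)$. The orbit of $x$ is bounded; let $p\in F(T)$ be its center. Since $d=(2c,0,-2c)$, (2.3) gives $t_k\le t_{k+2}\le t_{k+1}\le t_k$. So $\|T^kx-p\|$ is a constant $R$. If $R=0$, there is nothing to prove.

If $R>0$, apply Lemma 2.5 to $x_k=(T^kx-p)/R$, with $\kappa=-4c$ and $\sigma=1$. It gives $\langle-x_1,w\rangle=\langle x_2,w\rangle=1$ with $\|w\|\le1$. Hence $-x_1=w=x_2$, that is, $\frac12(Tx+T^2x)=p$. □

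The smallness of $\mathcal E$ does not persist at order three.

**Example 3.3** A 3-generalized hybrid mapping [3] satisfies (1.1) with sums over $0\le i\le3$ and $a(1)=b(1)=1$. Let $C=[0,2]$, and put $Tx=x/2$ for $x\le1$ and $Tx=1$ for $x>1$. Then $F(T)=\{0\}$ and $I-T$ is not demiclosed. We claim that $T$ has every type in a neighborhood of

$$a=(0,-2,3,0),\qquad b=(0,-1,-1,3).$$

With $d=a-b$, the left side of the defining inequality minus its right side is

$$\sum_id_i(T^ix)^2-2y\,d(T)x+(y-Ty)\big(2a(T)x-y-Ty\big).$$

Since $0\le Ty\le y$, it suffices that $\sum_id_i(T^ix)^2\le0$, $d(T)x\ge0$ and $a(T)x\le0$. The vector $(x,Tx,T^2x,T^3x)$ is always a nonnegative multiple of $(s,1,\frac12,\frac14)$ for some $s\in[1,2]$. On the latter vectors, for the displayed type, the three expressions equal $-\frac3{16}$, $\frac14$ and $-\frac12$. These strict signs persist for nearby types, uniformly in $s$.

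## 4 Applications

We return to Theorem 1.1. Given integers $m_n\ge1$, tolerances $\varepsilon_n\ge0$ and $x_1\in H$, consider

$$\begin{cases}
z_n=J^B_{\lambda_n}(I-\lambda_nA)J^G_{r_n}x_n,\\
\|w_{n,0}-z_n\|\le\varepsilon_n,\qquad\|w_{n,k}-Tw_{n,k-1}\|\le\varepsilon_n\quad(1\le k<m_n),\\
y_n=\frac1{m_n}\sum_{k=0}^{m_n-1}w_{n,k},\\
x_{n+1}=\theta_n\gamma g(x_n)+(I-\theta_nV)y_n,
\end{cases}\tag{4.1}$$

where all $w_{n,k}$ lie in $C$. The choice $m_n=n$, $\varepsilon_n=0$ is (1.2). The choice $m_n=2$ uses one evaluation of $T$ per step. Once Theorem 3.1 is available, convergence follows along standard lines (compare [12]).

**Theorem 4.1** *Let $T:C\to C$ be of type $(a,b)\notin\mathcal E$, and assume* (H1)–(H3). *Suppose that $m_n\ge2$ for all large $n$ and that $m_n\varepsilon_n/\theta_n\to0$. Then every sequence $\{x_n\}$ satisfying* (4.1) *converges strongly to the solution $p_0\in\Omega$ of* (1.3).

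*Proof* The point $p=p_0$ exists and is unique, because $\Omega$ is closed and convex and $V-\gamma g$ is strongly monotone and Lipschitzian. Put $v=\gamma g(p)-Vp$ and $u_n=J^G_{r_n}x_n$. Fix $\tau\in(\gamma\ell,\bar\gamma)$ and put $\beta=\tau-\gamma\ell$. We consider only large $n$. Then $I-\theta_nV$ is $(1-\theta_n\tau)$-Lipschitzian and $\theta_n\gamma\ell\le\frac12\le1-\theta_n\tau$.

Firm nonexpansiveness of the resolvents gives

$$\begin{aligned}\|z_n-p\|^2\le{}&\|x_n-p\|^2-\|x_n-u_n\|^2-\lambda_n(2\nu-\lambda_n)\|Au_n-Ap\|^2\\&-\|u_n-z_n-\lambda_n(Au_n-Ap)\|^2.\end{aligned}$$

By (H3), there is therefore $c>0$ with

$$\|z_n-p\|^2\le\|x_n-p\|^2-cD_n,\qquad D_n=\|x_n-u_n\|^2+\|u_n-z_n\|^2.\tag{4.2}$$

Put $\sigma_n^2=\frac1{m_n}\sum_k\|w_{n,k}-y_n\|^2$. Since $T$ is quasi-nonexpansive,

$$\|y_n-p\|^2=\frac1{m_n}\sum_k\|w_{n,k}-p\|^2-\sigma_n^2\le(\|z_n-p\|+m_n\varepsilon_n)^2-\sigma_n^2.\tag{4.3}$$

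In particular,

$$\|x_{n+1}-p\|\le(1-\beta\theta_n)\|x_n-p\|+\theta_n\|v\|+m_n\varepsilon_n.$$

So $\{x_n\}$ is bounded, and $x_{n+1}-y_n\to0$. The inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ and convexity of the square give

$$\|x_{n+1}-p\|^2\le\theta_n\gamma\ell\|x_n-p\|^2+(1-\theta_n\tau)\|y_n-p\|^2+2\theta_n\langle v,x_{n+1}-p\rangle.\tag{4.4}$$

Let $s_n=\frac12(\|x_n-p\|^2+\|z_n-p\|^2)$. Since $\|z_n-p\|\le\|x_n-p\|$ and $\theta_n\gamma\ell\le1-\theta_n\tau$,

$$\theta_n\gamma\ell\|x_n-p\|^2+(1-\theta_n\tau)\|z_n-p\|^2\le(1-\beta\theta_n)s_n.$$

Combining this with (4.3), (4.4) and (4.2) at index $n+1$, we obtain

$$s_{n+1}\le(1-\beta\theta_n)s_n+\theta_n\big(2\langle v,x_{n+1}-p\rangle+o(1)\big)-\tfrac12\sigma_n^2-\tfrac c2D_{n+1}.\tag{4.5}$$

Consider a subsequence along which $\liminf(s_{n+1}-s_n)\ge0$. By (4.5), $\sigma_n\to0$ and $D_{n+1}\to0$ along it. Suppose that $x_{n+1}\rightharpoonup q$ along a further subsequence. We show that $q\in\Omega$.

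(a) Since $m_n\ge2$, some $k=k(n)\le m_n-2$ satisfies

$$\|w_{n,k}-y_n\|^2+\|w_{n,k+1}-y_n\|^2\le4\sigma_n^2.$$

Then $w_{n,k}\rightharpoonup q$ and $w_{n,k}-Tw_{n,k}\to0$. By Theorem 3.1, $q\in F(T)$.

(b) Write $j=n+1$. We have $u_j\rightharpoonup q$, and $(x_j-u_j)/r_j\in Gu_j$ tends to $0$. Maximal monotonicity gives $q\in G^{-1}0$.

(c) The mapping $Q=J^B_\nu(I-\nu A)$ is nonexpansive, and $F(Q)=(A+B)^{-1}0$. From $(u_j-z_j)/\lambda_j-Au_j\in Bz_j$ we get

$$z_j=J^B_\nu\big(z_j+\nu(u_j-z_j)/\lambda_j-\nu Au_j\big).$$

Hence $\|z_j-Qu_j\|\le|1-\nu/\lambda_j|\,\|u_j-z_j\|\to0$. So $u_j-Qu_j\to0$, and $q\in(A+B)^{-1}0$ by Browder's principle.

By (1.3), $\langle v,q-p\rangle\le0$. Thus $\limsup\langle v,x_{n+1}-p\rangle\le0$ along the original subsequence. Lemma 2.4 and (4.5) give $s_n\to0$. □

No type can be added to Theorem 4.1, either for the short mean or for the errors.

**Theorem 4.2** *Let $(a,b)\in\mathcal E$, and let $\{\theta_n\}$, $\{\lambda_n\}$, $\{r_n\}$ satisfy* (H3). *Suppose that either*

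(i) *$m_n=2$ and $\varepsilon_n=0$ for all $n$; or*

(ii) *the integers $m_n\ge1$ and the tolerances $\varepsilon_n>0$ are prescribed arbitrarily.*

*Then in $\mathbb R$ or $\mathbb R^2$ there are a mapping $T$ of type $(a,b)$, data satisfying* (H1) *and* (H2), *and a sequence satisfying* (4.1) *that converges to a point outside $F(T)$.*

*Proof* Take $C$, $T$, $x^*$, $e$ and $\chi$ from Theorem 3.1. Let $A=0$, and let $B=G$ be the normal cone operator of $C$. Let $V=I$, $\gamma=1$ and $g\equiv x_1\in C$. Then $\Omega=F(T)\ne\emptyset$, $z_n=x_n\in C$, and

$$x_{n+1}=\theta_nx_1+(1-\theta_n)y_n.$$

In case (i), let $x_1=x^*+e$. By (3.1) and induction, $x_n=x^*+t_ne$, where $t_1=1$ and

$$t_{n+1}=\theta_n+\tfrac12(1-\theta_n)(1-\chi)t_n\in(0,1].$$

Hence $t_n\to0$ and $x_n\to x^*$.

In case (ii), let $x_1=x^*$. Choose $t_n\in(0,1/n]$ with $2t_n\|e\|\le\min\{\varepsilon_n,\varepsilon_{n+1}\}$, and put $w_{n,k}=x^*+t_ne$ for all $k$. Then $x_{n+1}=x^*+(1-\theta_n)t_ne\to x^*$. With $t_0=0$, we have

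$$\|w_{n,0}-z_n\|\le(t_n+t_{n-1})\|e\|\le\varepsilon_n,\qquad\|w_{n,k}-Tw_{n,k-1}\|\le2t_n\|e\|\le\varepsilon_n.$$

So (4.1) holds. □

Taking $m_n=n$ in (ii) shows that no prescribed rate of decay of the errors makes (1.2) stable for an exceptional type. Our last result shows that, for the whole class of 2-generalized hybrid mappings, changing the method does not help.

By an *inexact algorithm* we mean a deterministic procedure of the following kind. At step $n$ it chooses an output $x_n$, a query point $q_n$ and a tolerance $\varepsilon_n>0$, as arbitrary functions of the earlier answers. It then receives an answer within distance $\varepsilon_n$ of $Tq_n$. By Theorem 4.1, a single inexact algorithm converges to a fixed point for all mappings $T:H\to H$ of nonexceptional type with $F(T)\neq\emptyset$. The proof below is a resisting oracle argument in the sense of [15].

**Theorem 4.3** *For every inexact algorithm on $\mathbb R^2$, there are a mapping $T:\mathbb R^2\to\mathbb R^2$ of type $a=b=z^2$, with a unique fixed point $p\in[0,1]^2$, and admissible answers such that $\limsup_n\|x_n-p\|\ge\frac12$.*

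*Proof* For $p=(p_1,p_2)$, put

$$T_p(s,t)=\begin{cases}(s,p_2),&t\ne p_2,\\p,&t=p_2.\end{cases}$$

Then $T_p^2\equiv p$ and $\|T_py-p\|\le\|y-p\|$. So $T_p$ has type $a=b=z^2$, and $F(T_p)=\{p\}$.

There are only countably many finite lists of answers from $\mathbb Q^2$, including the empty list. Hence only countably many query points can follow such a list. Choose $p_2\in[0,1]$ different from the second coordinates of all these points.

Answer each query $q_n=(s,t)$ by a point of $\mathbb Q^2$ within $\varepsilon_n$ of $(s,p_2)$. Then $t\ne p_2$ at every step, so the same answers are admissible for both $T_{(0,p_2)}$ and $T_{(1,p_2)}$. Each $x_n$ is at distance at least $\frac12$ from one of the two fixed points. For one of them this happens infinitely often. □
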